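\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\PS}{\mathcal{P}_S}
\newcommand{\PSsub}{\mathcal{P}_{S,sub}}
\newcommand{\Rest}{\mathcal{R}}
\newcommand{\Aff}{\mathcal{A}}
\newcommand{\gt}{\widetilde{g}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Multiobjective Descent with Random Gradient Errors:\\
Which Pareto Points Survive?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article we determine the limits of multiobjective steepest descent when
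the gradients carry bounded, rotationally invariant random errors and the
direction is safeguarded by error bounds that may be wrong. If at least one bound
is valid, the possible limits form an explicit set. If all bounds are too small,
by however little, the Pareto set collapses. For a strongly convex problem
satisfying a rank condition, and for every sufficiently small fixed error level,
all runs with diminishing step lengths converge almost surely to the same point,
and this point is exactly Pareto optimal. Up to a term of second order in the
error level, its multiplier minimizes a convex function that does not depend on
the objectives. For the plain stochastic multi-gradient method, this yields the
inverse-variance weights. For nondegenerate nonconvex problems, finitely many
limits remain. We also determine the time scale of the collapse.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
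\section{Introduction}
\label{sec:Introduction}

Problems in engineering and machine learning often involve several conflicting
criteria. The solution of such a multiobjective optimization problem is the set
of all optimal compromises, the \emph{Pareto set}. Since the choice among these
compromises is meant to be left to a decision maker, it matters whether a
numerical method can return all of them or has a preference of its own.

The steepest descent method of \cite{FS00,SSW02,Des12} moves against the shortest
convex combination of the gradients. It needs no weights, and every Pareto optimal
point is a fixed point. Different compromises are therefore obtained from
different starting points. This property underlies multistart strategies as well
as the subdivision algorithm of \cite{DSH05}.

In many applications the gradients are known only approximately. Peitz and
Dellnitz \cite{PD16} assume an error bound for each gradient and narrow the cone
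of descent directions accordingly, so that a direction is accepted only if it is
a descent direction for all gradients compatible with the bounds. Their
experiments use randomly perturbed gradients. A tight enclosure of the
substationary points under given bounds was found in \cite{BGD+19}. Random errors
without any safeguard lead to the stochastic multi-gradient method
\cite{MPD18,LV19}. Its direction is biased even if the gradients are not
\cite{LV19}, and it may fail to approach the Pareto set \cite{ZZJ+22}. The usual
remedies are to modify the method \cite{ZZJ+22,FSL+22,XBJ23} or to let the errors
tend to zero \cite{LV19}; see \cite{Che26} for recent stationarity rates of the
latter kind. These results do not say which compromise is approached. In
\cite{LV19}, for instance, the limiting weights are treated as unknown.

In this article we ask what the safeguard of \cite{PD16} does to the set of
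possible limits when the errors are random and the assumed bounds $\delta_i$
differ from the true bounds $\epsilon_i$. The stochastic multi-gradient method is
the case $\delta=0$. For strongly convex problems with a rank condition and small
rotationally invariant errors, the answer is as follows.
\begin{itemize}
\item If $\delta_i\ge\epsilon_i$ for at least one $i$, a Pareto point with
multiplier $\alpha$ is a possible limit if and only if
$\sum_i\alpha_i(\delta_i-\epsilon_i)\ge0$. For $\delta=\epsilon$, the set of
limits is exactly the Pareto set (Theorem~\ref{th:valid} and
Corollary~\ref{cor:halfspace}).
\item If $\delta_i<\epsilon_i$ for all $i$, there is only one limit, whatever the
starting point. It is exactly Pareto optimal, although the errors do not tend to
zero. To leading order it minimizes a weighted sum whose weights do not depend on
the objectives. For $\delta=0$, they are inversely proportional to the error
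variances (Theorem~\ref{th:collapse} and Corollary~\ref{cor:convex}).
\end{itemize}
The second statement is our main result. Its proof uses the mean squared distance
to a random convex set, a function familiar from stochastic feasibility problems
\cite{BF95}. The idea that noise can cause a slow motion along a manifold of
equilibria is also known, see \cite{Kat91} and, for scalar stochastic gradient
descent, \cite{LWA22}. In the latter case the drift per step is of second order
in the step length. Here it is of first order, and square summable step lengths
do not stop it.

Section~\ref{sec:MO} fixes the notation. Section~\ref{sec:Random} introduces the
error model and treats the case of a valid bound. The collapse is proved in
Section~\ref{sec:Collapse} and illustrated in Section~\ref{sec:Results}.
Section~\ref{sec:Conclusion} discusses the scope of the results.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
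\section{Multiobjective Optimization}
\label{sec:MO}

Let $2\le k\le n$. We study the problem
\begin{align}
\min_{x\in\R^n}F(x),\qquad F=(f_1,\ldots,f_k)^\top, \tag{MOP}
\end{align}
where every $f_i$ is twice continuously differentiable and $f_i(x)\to\infty$ as
$\|x\|\to\infty$. We write $g_i=\nabla f_i$, $t_+=\max\{t,0\}$, and $\Ball(z,r)$
for the closed Euclidean ball. Let
\[
\Aff=\Big\{a\in\R^k~\Big|~\sum_i a_i=1\Big\},\qquad
\Delta=\Aff\cap[0,\infty)^k,\qquad \Delta^\circ=\Aff\cap(0,\infty)^k .
\]
A vector used as a subscript denotes a linear combination. Thus
$f_a=\sum_ia_if_i$ and $g_a=\sum_ia_ig_i$ for $a\in\R^k$, and likewise for all
other quantities indexed by the objectives.

\begin{definition}
A point $x$ is \emph{Pareto optimal} if there is no $x'$ with $F(x')\le F(x)$
componentwise and $F(x')\ne F(x)$. It is \emph{substationary} if $g_\alpha(x)=0$
for some $\alpha\in\Delta$, which is then called a \emph{multiplier} of $x$. The
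sets of these points are denoted by $\PS$ and $\PSsub$.
\end{definition}

One has $\PS\subseteq\PSsub$, with equality for strictly convex objectives
\cite{Mie99}. The steepest descent direction $q(x)$ is the negative of the
shortest vector in $\{g_\alpha(x)\mid\alpha\in\Delta\}$. Its norm is continuous
and vanishes precisely on $\PSsub$. Where indicated, we use the following rank
condition, which goes back to Smale \cite{Sma73}.

\begin{assumption}\label{as:rank}
The set $\PSsub$ is bounded, and $DF(x)$ has rank $k-1$ for all $x\in\PSsub$.
\end{assumption}

For $k=2$, the rank condition only says that the two gradients have no common
zero. At a substationary point, the affine hull of the gradients contains the
origin and hence equals their span. Under Assumption~\ref{as:rank} the gradients
are therefore affinely independent on the compact set $\PSsub$. We may then fix a
compact neighborhood $N$ of $\PSsub$ and a number $\kappa>0$ such that
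\begin{align}
\|g_u(x)\|\ge\kappa\|u\|\qquad
\text{for all $x\in N$ and all $u\in\R^k$ with $\textstyle\sum_iu_i=0$.}
\label{eq:kappa}
\end{align}
In particular, every $x\in\PSsub$ has a unique multiplier $\alpha(x)$.

We also need a standard fact about the projection $\pi_K$ onto a convex set.

\begin{lemma}[\cite{BC17}]\label{lem:projection}
Let $K$ be a nonempty closed convex subset of a Euclidean space. Then
$\frac12\dist(\cdot,K)^2$ is convex and has the gradient $\rho(z)=z-\pi_K(z)$.
Moreover,
\[
(\rho(z)-\rho(z'))\cdot(z-z')\ge\|\rho(z)-\rho(z')\|^2
\qquad\text{for all $z,z'$.}
\]
\end{lemma}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Multiobjective Optimization with Random Gradient Errors}
\label{sec:Random}

From now on, an evaluation at $x$ returns the vectors
\[
\gt_i=g_i(x)+\sigma e_i,\qquad \|e_i\|\le\epsilon_i,\qquad i=1,\ldots,k .
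\]
The numbers $\epsilon_i>0$ are fixed, and $\sigma>0$ is the \emph{error level}.
We call $e=(e_1,\ldots,e_k)$ \emph{admissible} if it satisfies these bounds.
Except in the second case of Theorem~\ref{th:speed}, we assume the following.

\begin{assumption}\label{as:errors}
The vectors $e_1,\ldots,e_k$ are independent. Each $e_i$ has a bounded density
that depends only on $\|e_i\|$, is positive for $\|e_i\|<\epsilon_i$, and
vanishes for $\|e_i\|>\epsilon_i$. Every evaluation uses a new independent copy
of $e$.
\end{assumption}

The basic example is the uniform distribution on the error balls.

\subsection{Safeguarded Descent Directions}

Suppose that the user believes the errors to be bounded by $\sigma\delta_i$,
where $\delta_i\ge0$. We set
\[
\eta=\delta-\epsilon,
\]
so that the $i$-th assumed bound is valid if and only if $\eta_i\ge0$.

\begin{definition}
The \emph{safeguarded steepest descent direction} is
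$v(x,e)=-\pi_{K(x,e)}(0)$, where
\[
K(x,e)=\operatorname{conv}\bigcup_{i=1}^k\Ball(\gt_i,\sigma\delta_i)
=\bigcup_{\alpha\in\Delta}\Ball(\gt_\alpha,\sigma\delta_\alpha).
\]
\end{definition}

The map $v$ is continuous, and
\begin{align}
\|v\|=\min_{\alpha\in\Delta}\big(\|\gt_\alpha\|-\sigma\delta_\alpha\big)_+,
\qquad
\big|\,\|v\|-\|q(x)\|\,\big|\le\sigma(\|\epsilon\|_\infty+\|\delta\|_\infty).
\label{eq:normv}
\end{align}
For a starting point $x_0$, deterministic step lengths $h_j>0$ and successive
errors $e^j$, we consider
\begin{align}
x_{j+1}=x_j+h_j\,v(x_j,e^j). \label{eq:iteration}
\end{align}
For $\delta=0$, this is the stochastic multi-gradient method.

\begin{lemma}\label{lem:step}
For all $x$, all admissible $e$ and all $i$, the vector $v=v(x,e)$ satisfies
\begin{align}
\gt_i\cdot v+\sigma\delta_i\|v\|\le-\|v\|^2
\qquad\text{and}\qquad
g_i(x)\cdot v\le-\|v\|^2-\sigma\eta_i\|v\|. \label{eq:slope}
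\end{align}
If $x$ and $\sigma$ range over bounded sets, there is $h_0>0$ such that
\begin{align}
f_i(x+hv)\le f_i(x)-\tfrac h2\|v\|^2-h\sigma\eta_i\|v\|
\qquad\text{for $0<h\le h_0$.} \label{eq:step}
\end{align}
\end{lemma}

\begin{proof}
We may assume $v\ne0$. Since $-v$ is the projection of the origin,
$z\cdot v\le-\|v\|^2$ for all $z\in K(x,e)$. The choice
$z=\gt_i+\sigma\delta_iv/\|v\|$ gives the first inequality, and
$\|e_i\|\le\epsilon_i$ gives the second. Let $L$ bound the Hessians within
distance one of the given set of points $x$. If $h_0\|v\|\le1$ and $h_0L\le1$,
then \eqref{eq:step} follows from Taylor's formula.
\end{proof}

\begin{remark}
If $v\ne0$, then $v$ is a positive multiple of $-\gt_\alpha$ for a minimizer
$\alpha$ in \eqref{eq:normv}. Up to scaling it is thus an inexact descent
direction in the sense of \cite{PD16}. For the bounds $\sigma\delta_i$, the
condition derived in \cite[Section~3.1]{PD16} reads
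$\gt_i\cdot v+\sigma\delta_i\|v\|\le0$, and it holds by \eqref{eq:slope}. In
\cite{PD16}, a direction with this property is sought by an inner loop and
combined with a line search. The iteration \eqref{eq:iteration} uses a canonical
such direction and no function values.
\end{remark}

\subsection{Limit Points in the Presence of a Valid Bound}

We first identify the points at which the iteration cannot move. Let
\[
\Rest=\big\{x\in\R^n~\big|~\|g_\alpha(x)\|\le\sigma\eta_\alpha
\text{ for some }\alpha\in\Delta\big\}.
\]
This set has the form of the enclosure in \cite{BGD+19}, except that the entries
of $\eta$ may be negative.

\begin{lemma}\label{lem:rest}
The continuous function $\omega(x)=\E\|v(x,e)\|^2$ vanishes precisely on $\Rest$.
\end{lemma}

\begin{proof}
If $\|g_\alpha(x)\|\le\sigma\eta_\alpha$, then
$\|\gt_\alpha\|\le\sigma\delta_\alpha$ for every admissible $e$, so $v=0$.

Now let $x\notin\Rest$, so that
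$\gamma=\min_{\alpha\in\Delta}(\|g_\alpha\|-\sigma\eta_\alpha)>0$. Writing
$\|g_\alpha\|=\max_{\|u\|\le1}g_\alpha\cdot u$ and applying the minimax theorem,
we find $u$ with $\|u\|\le1$ and $g_i\cdot u-\sigma\eta_i\ge\gamma$ for all $i$.
Since $k-1<n$, there is $u'\ne0$ with $g_1\cdot u'=\dots=g_k\cdot u'\ge0$. After
adding a nonnegative multiple of $u'$ to $u$, we may assume $\|u\|=1$. For
$e_i=\epsilon_iu$ and every $\alpha\in\Delta$ we then have
\[
\|\gt_\alpha\|-\sigma\delta_\alpha\ge\gt_\alpha\cdot u-\sigma\delta_\alpha
=g_\alpha\cdot u-\sigma\eta_\alpha\ge\gamma .
\]
Hence $v\ne0$ on a neighborhood of this error, and every such neighborhood has
positive probability.
\end{proof}

\begin{theorem}\label{th:valid}
Let $\max_i\eta_i\ge0$, and let $\sigma>0$ and $x_0$ be arbitrary. There is
$h_0>0$ such that the following statements hold almost surely whenever
$h_j\le h_0$ and $\sum_jh_j=\infty$.
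\begin{itemize}
\item[(a)] The sequence \eqref{eq:iteration} has an accumulation point in $\Rest$.
\item[(b)] If $\max_i\eta_i>0$, or if the objectives are strictly convex, the
sequence converges.
\end{itemize}
Since a run started in $\Rest$ is constant, $\Rest$ is the set of possible limits.
\end{theorem}

\begin{proof}
Choose $l$ with $\eta_l=\max_i\eta_i$, and take $h_0$ from Lemma~\ref{lem:step}
for the compact set $\{f_l\le f_l(x_0)\}$. By \eqref{eq:step} the iterates remain
in this set, and $v_j=v(x_j,e^j)$ satisfies
\begin{align}
\sum_jh_j\big(\tfrac12\|v_j\|^2+\sigma\eta_l\|v_j\|\big)\le f_l(x_0)-\min f_l .
\label{eq:sum}
\end{align}
Taking expectations shows that $\sum_jh_j\omega(x_j)<\infty$ almost surely. Hence
$\liminf_j\omega(x_j)=0$, and (a) follows from Lemma~\ref{lem:rest}.

If $\eta_l>0$, the sequence has finite length by \eqref{eq:sum}. If $\eta_l=0$,
an accumulation point $\bar x\in\Rest$ satisfies $g_\alpha(\bar x)=0$ for some
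$\alpha\in\Delta$ with $\eta_\alpha=0$. By \eqref{eq:step}, $f_\alpha(x_j)$ is
nonincreasing, so it tends to $f_\alpha(\bar x)$. For strictly convex objectives,
$\bar x$ is the only minimizer of $f_\alpha$, and thus $x_j\to\bar x$.
\end{proof}

For $\delta=\epsilon$ we have $\Rest=\PSsub$. With tight bounds and fresh errors,
the method therefore neither loses substationary points nor acquires further
limits. In general, it retains the following part of $\PSsub$.

\begin{corollary}\label{cor:halfspace}
Under Assumption~\ref{as:rank} and for $\sigma\|\eta\|\le\kappa$,
\[
\Rest\cap\PSsub=\Big\{x\in\PSsub~\Big|~
\sum_i\alpha_i(x)(\delta_i-\epsilon_i)\ge0\Big\}.
\]
\end{corollary}

\begin{proof}
For $x\in\PSsub$ and $\alpha\in\Delta$, inequality \eqref{eq:kappa} gives
\[
\|g_\alpha(x)\|-\sigma\eta_\alpha
\ge(\kappa-\sigma\|\eta\|)\|\alpha-\alpha(x)\|-\sigma\eta_{\alpha(x)}
\ge-\sigma\eta_{\alpha(x)},
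\]
with equality throughout for $\alpha=\alpha(x)$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Collapse of the Pareto Set}
\label{sec:Collapse}

Throughout this section, Assumption~\ref{as:rank} holds and
\[
0\le\delta_i<\epsilon_i\qquad\text{for all $i$.}
\]
Then $\Rest=\emptyset$, and the behavior of the iteration is governed by the mean
direction $V(x)=\E\,v(x,e)$. By Lemma~\ref{lem:projection},
\begin{align}
V(x)=\nabla\Psi_x(0),\qquad\text{where}\quad
\Psi_x(z)=\tfrac12\,\E\dist(z,K(x,e))^2 \label{eq:Psi}
\end{align}
is convex in $z$. Thus $V(x)=0$ if and only if the origin minimizes the mean
squared distance to the random set $K(x,e)$. Without errors, every convex
combination of the gradients would be a minimizer. We will show that the errors
single out one combination, and that its weights are almost independent of $x$.

We take $\sigma\le1$. The letters $c$ and $C$ denote positive constants that may
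change from line to line. They do not depend on $\sigma$, on the step lengths, or
on the variables $x$, $e$, $a$, $m$, $B$ within the stated ranges.

\subsection{The Selected Weights}

For $(w,t)\in\R^n\times\R$, let $H(w,t)$ be the squared distance from $(w,t)$ to
the cone $\{(w',t')\mid\|w'\|\le t'\}$. By Lemma~\ref{lem:projection}, $H$ is
convex and has a Lipschitz continuous gradient. It is positively homogeneous of
degree two, depends on $w$ only through $\|w\|$, and satisfies
\[
H(w,t)=\tfrac12(\|w\|-t)_+^2\qquad\text{for $t\ge0$.}
\]
Fix an $n\times(k-1)$ matrix $J$ with orthonormal columns. Let $P=I-JJ^\top$ be
the projection onto $T=\ker J^\top$, which has dimension $n-k+1\ge1$. We define
$\Phi(a)=\E H(Pe_a,\delta_a)$ for $a\in\R^k$, so that
\begin{align}
\Phi(a)=\tfrac12\,\E\big(\|Pe_a\|-\delta_a\big)_+^2
\qquad\text{for $a\in\Delta$.} \label{eq:Phi}
\end{align}
This function does not involve the objectives. By rotational invariance, it does
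not depend on the choice of $J$.

\begin{lemma}\label{lem:weights}
The function $\Phi$ has a unique minimizer $\alpha^*$ on $\Delta$, and
$\alpha^*\in\Delta^\circ$. If $\delta=0$ and $s_i^2=\E\|e_i\|^2$, then
\begin{align}
\alpha_i^*=\frac{s_i^{-2}}{s_1^{-2}+\dots+s_k^{-2}} . \label{eq:inverse}
\end{align}
\end{lemma}

\begin{proof}
The function $\Phi$ is convex, continuously differentiable and positively
homogeneous of degree two. Let $a\in\Delta$. If all $e_i$ are close to
$\epsilon_iu$ for a unit vector $u\in T$, then $\|Pe_a\|>\delta_a$. Hence
$a\cdot\nabla\Phi(a)=2\Phi(a)>0$. If $a_i=0$, then $e_i$ is centered and
independent of $e_a$, so that
\[
\partial_i\Phi(a)=-\delta_i\,\E(\|Pe_a\|-\delta_a)_+\le0 .
\]
In that case the derivative of $\Phi$ at $a$ towards the $i$-th vertex of
$\Delta$ is negative. All minimizers therefore lie in $\Delta^\circ$.

Let $\alpha^*$ be one of them. For later use we include a shift $m\in T$ and put
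\[
\ell(y,e)=\|Pe_a-m\|-\delta_a,\qquad y=(a,m)\in\R^k\times T,\qquad
y^*=(\alpha^*,0).
\]
Choose a closed ball $\Omega\subset\R^{nk}$ of positive radius, contained in the
interior of the set of admissible errors, on which $\ell(y^*,\cdot)>0$. We claim
that
\begin{align}
\E\big[\mathbf 1_\Omega\,\nabla_y\ell(y^*,e)\,\nabla_y\ell(y^*,e)^\top\big]
\quad\text{is positive definite on $\R^k\times T$.} \label{eq:definite}
\end{align}
Indeed, let $(u,p)$ lie in the kernel and write
$\nu=Pe_{\alpha^*}/\|Pe_{\alpha^*}\|$. Since the density is positive on $\Omega$,
continuity gives
\[
\sum_iu_i(\nu\cdot e_i-\delta_i)-p\cdot\nu=0\qquad\text{for all $e\in\Omega$.}
\]
Replacing a single $e_i$ by $e_i+s\nu$ with small $s$ leaves $\nu$ unchanged and
adds $su_i$ to the left-hand side. Thus $u=0$. Then $p\cdot Pe_{\alpha^*}=0$ on
an open set, whence $p=0$. This proves \eqref{eq:definite}.

The function $\ell$ is convex in $y$. For $e\in\Omega$ and $y$ near $y^*$ it is
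also positive and smooth, so the Hessian of $\frac12\ell^2$ is at least
$\nabla_y\ell\,\nabla_y\ell^\top$. For $e\notin\Omega$, the integrand in
\eqref{eq:Phi} is still convex. By \eqref{eq:definite}, $\Phi$ is strongly convex
near $\alpha^*$, and the minimizer is unique.

For $\delta=0$ we have $\Phi(a)=\frac{n-k+1}{2n}\sum_is_i^2a_i^2$, which yields
\eqref{eq:inverse}.
\end{proof}

\begin{remark}
For arbitrary $\delta\ge0$ and $a\in\Delta$, we have $\Phi(a)=0$ if and only if
$\eta_a\ge0$. When one bound is valid, the multipliers retained in
Corollary~\ref{cor:halfspace} are thus exactly the minimizers of $\Phi$. The same
function governs both regimes.
\end{remark}

\subsection{The Mean Descent Direction}

We begin with an explicit formula for the distance in \eqref{eq:Psi}. Let $Z$ be
the matrix with columns $e_i-e_k$ and $\zeta$ the vector with entries
$\delta_i-\delta_k$, where $i=1,\ldots,k-1$. Consider an $n\times(k-1)$ matrix
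$U$ with orthonormal columns, a symmetric $(k-1)\times(k-1)$ matrix $B$, and
vectors $a\in\R^k$ and $m\in\ker U^\top$. We set
\begin{equation}\label{eq:wt}
\begin{gathered}
M=U+ZB,\qquad \Pi=I-M(M^\top M)^{-1}M^\top,\qquad b=M(M^\top M)^{-1}B\zeta,\\
w=\sqrt{1-\|b\|^2}\;\Pi(e_a-m),\qquad t=\delta_a-b\cdot(e_a-m).
\end{gathered}
\end{equation}
For small $\|B\|$ and admissible $e$, the pair $(w,t)$ is smooth in all variables
and linear in $(a,m)$. Suppose that $a$ lies in a compact subset of
$\Delta^\circ$, that $\|m\|\le1$ and that $\|B\|$ is small. Then
\begin{align}
t=0\quad\text{if $\delta=0$,}\qquad\qquad t\ge c\quad\text{if $\delta\ne0$.}
\label{eq:tpositive}
\end{align}

For $x\in N$, let $D(x)$ be the matrix with columns $g_i(x)-g_k(x)$,
$i=1,\ldots,k-1$, and put
\[
S(x)=\big(D(x)^\top D(x)\big)^{1/2},\qquad U(x)=D(x)S(x)^{-1},\qquad
T_x=\ker D(x)^\top .
\]
By \eqref{eq:kappa}, $S^{-1}$ is bounded and Lipschitz continuous on $N$.

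\begin{lemma}\label{lem:distance}
Let $\mathcal C\subset\Delta^\circ$ be compact and $\sigma$ sufficiently small.
For all $x\in N$, $a\in\mathcal C$, $m\in T_x$ with $\|m\|\le1$, and all
admissible $e$,
\[
\tfrac12\dist\big(g_a(x)+\sigma m,\,K(x,e)\big)^2=\sigma^2H(w,t),
\]
where $(w,t)$ is given by \eqref{eq:wt} with $U=U(x)$ and $B=\sigma S(x)^{-1}$.
\end{lemma}

\begin{proof}
The distance is the positive part of the minimum over $\Delta$ of
\[
\varphi(\alpha)=\|\gt_{\alpha-a}+\sigma(e_a-m)\|-\sigma\delta_\alpha .
\]
We have $\varphi(a)\le C\sigma$, while \eqref{eq:kappa} gives
$\varphi(\alpha)\ge(\kappa-C\sigma)\|\alpha-a\|-C\sigma$ for $\alpha\in\Aff$. The
minimum over $\Aff$ is therefore attained within distance $C\sigma$ of $a$, and
hence in $\Delta$. So we may minimize over $\Aff$.

The matrix with columns $\gt_i-\gt_k$ is $D+\sigma Z=MS$, and
$(MS)^\top b=SB\zeta=\sigma\zeta$. As $\alpha$ runs through $\Aff$, the vector
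$\gt_{\alpha-a}$ thus runs through the range of $M$, and
$b\cdot\gt_{\alpha-a}=\sigma\delta_{\alpha-a}$. The vector
$u=\gt_{\alpha-a}/\sigma+(I-\Pi)(e_a-m)$ runs through the same subspace, which
contains $b$. In terms of $u$,
\[
\varphi(\alpha)/\sigma=\sqrt{\|\Pi(e_a-m)\|^2+\|u\|^2}-b\cdot u-t .
\]
Apply the Cauchy--Schwarz inequality to $(\|\Pi(e_a-m)\|,u)$ and the unit vector
$(\sqrt{1-\|b\|^2},b)$. It shows that the right-hand side is at least $\|w\|-t$,
with equality for $u=\|\Pi(e_a-m)\|\,b/\sqrt{1-\|b\|^2}$. Since $t\ge0$ by
\eqref{eq:tpositive}, the claim follows.
\end{proof}

Taking $U=J$ in \eqref{eq:wt}, we define
\[
\psi(a,m,B)=\E H(w,t),\qquad\text{so that}\quad\psi(a,0,0)=\Phi(a).
\]
The next lemma shows that the minimizer of $\psi$ moves only to second order in
$B$.

\begin{lemma}\label{lem:psi}
There are $r\in(0,1]$ and $\mu,\beta_0>0$ such that
$\mathcal C=\{a\in\Aff\mid\|a-\alpha^*\|\le r\}$ lies in $\Delta^\circ$ and the
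following holds whenever $\|B\|,\|B'\|\le\beta\le\beta_0$.
\begin{itemize}
\item[(a)] The function $\psi(\cdot,\cdot,B)$ is $\mu$-strongly convex on the
closed ball $\mathcal Y$ of radius $r$ around $y^*$ in $\Aff\times T$.
\item[(b)] The minimizer $a(B)$ of $\psi(\cdot,0,B)$ on $\mathcal C$ satisfies
$a(0)=\alpha^*$ and
\[
\|a(B)-a(B')\|\le C\beta\|B-B'\| .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) The function $\ell_B=\|w\|-t$ is convex in $y=(a,m)$, and $\ell_0$ is the
function $\ell$ from the proof of Lemma~\ref{lem:weights}. For $e\in\Omega$ and
$(y,B)$ near $(y^*,0)$, it is positive and smooth in all variables. By
\eqref{eq:definite} and continuity,
$\E[\mathbf 1_\Omega\nabla_y\ell_B\nabla_y\ell_B^\top]\succeq\mu I$ if $r$,
$\beta_0$ and $\mu$ are small. As before, this matrix bounds the Hessian of
$\E[\mathbf 1_\Omega H(w,t)]$ from below, and the rest of the expectation is
convex.

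(b) Fix $a\in\mathcal C$ and $m=0$, and let $G(B,e)$ be the gradient of $H(w,t)$
with respect to $a$. It is Lipschitz continuous in $B$, uniformly in $a$ and $e$.
The substitution $(B,e)\mapsto(-B,-e)$ leaves $M$ and $t$ unchanged and reverses
the signs of $b$ and $w$. Hence $G(-B,-e)=G(B,e)$. Since $e$ and $-e$ have the
same distribution,
\[
\nabla_a\psi(a,0,B)=\E\,\overline G(B,e),\qquad
\overline G(B,e)=\tfrac12\big(G(B,e)+G(-B,e)\big).
\]

We claim that outside an event $\mathcal E$ of probability at most $C\beta$, the
map $G(\cdot,e)$ is smooth on $\{\|B\|\le\beta\}$ with second derivatives bounded
by $C$. If $\delta=0$, then $H(w,t)=\frac12\|w\|^2$ and we take
$\mathcal E=\emptyset$. If $\delta\ne0$, let $C_1$ be a Lipschitz constant of
$\ell_B$ with respect to $B$, and put
\[
\mathcal E=\big\{\,\big|\|Pe_a\|-\delta_a\big|\le C_1\beta\,\big\}.
\]
The vector $a_1Pe_1$ has a density on $T$ that is bounded uniformly in
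$a\in\mathcal C$. By independence, the same holds for $Pe_a$. Thus $\mathcal E$
has probability at most $C\beta$. Outside $\mathcal E$, the sign of $\ell_B$ is
constant on $\{\|B\|\le\beta\}$. If it is negative, then $G=0$. If it is
positive, then $\|w\|>t\ge c$ by \eqref{eq:tpositive}, and
$H=\frac12(\|w\|-t)^2$ is smooth with bounded derivatives at the points in
question. This proves the claim.

Since $\overline G(\cdot,e)$ is even, for $e\notin\mathcal E$ its derivative
vanishes at $B=0$ and is at most $C\beta$ on $\{\|B\|\le\beta\}$. For
$e\in\mathcal E$ we use the Lipschitz bound. Together these estimates give
\[
\|\nabla_a\psi(a,0,B)-\nabla_a\psi(a,0,B')\|\le C\beta\|B-B'\|
\qquad\text{for all $a\in\mathcal C$.}
\]
Finally, let $a=a(B)$ and $a'=a(B')$. Strong convexity and the optimality
conditions for $a$ and $a'$ imply
\[
\mu\|a'-a\|^2\le
\big(\nabla_a\psi(a',0,B)-\nabla_a\psi(a',0,B')\big)\cdot(a'-a),
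\]
and (b) follows.
\end{proof}

We can now describe the mean direction near $\PSsub$. It is a descent direction
for a weighted sum with almost constant weights.

\begin{lemma}\label{lem:center}
For sufficiently small $\sigma$ and all $x\in N$, the function $\Psi_x$ has a
unique minimizer $z_\sigma(x)$. It has the form $z_\sigma(x)=g_{a^\sigma(x)}(x)$
with $a^\sigma(x)\in\Delta^\circ$. For $x,x'\in N$,
\begin{gather}
\|a^\sigma(x)-\alpha^*\|\le C\sigma^2,\qquad
\|a^\sigma(x)-a^\sigma(x')\|\le C\sigma^2\|x-x'\|, \label{eq:weights}\\
-z_\sigma(x)\cdot V(x)\ge
\max\big\{\|V(x)\|^2,\;c\,\sigma^2\|z_\sigma(x)\|^2\big\}. \label{eq:key}
\end{gather}
\end{lemma}

\begin{proof}
Define $a^\sigma(x)=a(\sigma S(x)^{-1})$ and $z=g_{a^\sigma(x)}(x)$. Then
\eqref{eq:weights} follows from Lemma~\ref{lem:psi}(b) with $\beta=C\sigma$. In
particular, $\|a^\sigma(x)-\alpha^*\|\le r/2$ for small $\sigma$.

Fix $x\in N$. The map $\Lambda(a,m)=g_a(x)+\sigma m$ is an affine bijection from
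$\Aff\times T_x$ onto $\R^n$ with Lipschitz constant at most $C$. Choose an
orthogonal matrix $O$ with $OU(x)=J$. Applying $O$ to $U(x)$, to $m$ and to all
$e_i$ changes neither $H(w,t)$ nor the distribution of $e$. By
Lemma~\ref{lem:distance},
\begin{align}
\Psi_x(\Lambda(a,m))=\sigma^2\,\psi\big(a,Om,\sigma S(x)^{-1}\big)
\qquad\text{for $(a,Om)\in\mathcal Y$.} \label{eq:rescaled}
\end{align}
Thus $a^\sigma(x)$ is a local, and by convexity a global, minimizer of
$a\mapsto\Psi_x(\Lambda(a,0))$ on $\Aff$. The orthogonal reflection in the affine
hull of $g_1(x),\ldots,g_k(x)$ preserves the distribution of $K(x,e)$. Together
with convexity, this gives
\[
\Psi_x(\Lambda(a,m))=\Psi_x(\Lambda(a,-m))\ge\Psi_x(\Lambda(a,0))
\qquad\text{for all $(a,m)\in\Aff\times T_x$.}
\]
Hence $z$ minimizes $\Psi_x$ on $\R^n$.

Let $y_x=(a^\sigma(x),0)$. By \eqref{eq:rescaled} and Lemma~\ref{lem:psi}(a), the
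convex function $\sigma^{-2}\Psi_x\circ\Lambda$ is $\mu$-strongly convex within
distance $r/2$ of its minimizer $y_x$. Consequently,
\[
\Psi_x(\Lambda(y))-\Psi_x(z)\ge
\tfrac\mu2\,\sigma^2\min\{\|y-y_x\|,r/2\}^2\qquad\text{for all $y$,}
\]
and the minimizer is unique. For $y=\Lambda^{-1}(0)$ we have
$\|z\|\le C\|y-y_x\|$, and also $\|z\|\le C$. Using \eqref{eq:Psi} and convexity,
we obtain
\[
-z\cdot V(x)\ge\Psi_x(0)-\Psi_x(z)\ge c\,\sigma^2\|z\|^2 .
\]

Finally, apply Lemma~\ref{lem:projection} to $K(x,e)$. We have $\E\rho(0)=V(x)$
and $\E\rho(z)=\nabla\Psi_x(z)=0$. By Jensen's inequality,
$-z\cdot V(x)\ge\E\|\rho(0)-\rho(z)\|^2\ge\|V(x)\|^2$.
\end{proof}

\subsection{Convergence}

Let $f^*=f_{\alpha^*}$, and fix a bounded set $X$ of starting points. Choose
$\lambda$ such that $f^*\le\lambda-1$ on $X\cup N$, and let $Q$ be the compact
set $\{f^*\le\lambda\}$. Constants may now depend on $Q$.

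\begin{lemma}\label{lem:invariant}
If $\sigma$ and $h$ are sufficiently small, then $x+hv(x,e)\in Q$ for all
$x\in Q$ and all admissible $e$. Moreover, $\nabla f^*(x)\cdot v(x,e)\le-c$ for
$x\in Q\setminus N$.
\end{lemma}

\begin{proof}
For $x\in N$ and small $h$, the step changes $f^*$ by at most one. On
$Q\setminus N$ we have $\|q\|\ge q_0$ for some $q_0>0$. For small $\sigma$,
\eqref{eq:normv} then gives $\|v\|\ge q_0/2\ge2\sigma\|\epsilon\|_\infty$. By
\eqref{eq:step} no objective increases, and by \eqref{eq:slope} we have
$g_i\cdot v\le-\frac12\|v\|^2\le-q_0^2/8$ for all $i$.
\end{proof}

The critical points of $f^*$ lie in the compact set $\PSsub$. If they are
nondegenerate, they are finite in number. Since $\alpha^*$ does not depend on
$F$, Sard's theorem shows that they become nondegenerate when almost any linear
function is added to all objectives.

\begin{theorem}\label{th:collapse}
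Let Assumptions~\ref{as:rank} and~\ref{as:errors} hold, and let
$0\le\delta_i<\epsilon_i$ for all $i$. Suppose that the critical points
$x_1^*,\ldots,x_p^*$ of $f^*$ are nondegenerate. Then there are
$\sigma_0,h_0,C>0$ and, for every $\sigma\in(0,\sigma_0]$, deterministic points
$x_1^\sigma,\ldots,x_p^\sigma$ with the following properties.
\begin{itemize}
\item[(a)] Each $x_l^\sigma$ is substationary, its multiplier lies in
$\Delta^\circ$, and
\[
\|x_l^\sigma-x_l^*\|+\|\alpha(x_l^\sigma)-\alpha^*\|\le C\sigma^2 .
\]
\item[(b)] If $x_0\in X$, $h_j\le h_0$, $\sum_jh_j=\infty$ and
$\sum_jh_j^2<\infty$, then the sequence \eqref{eq:iteration} converges almost
surely to one of the points $x_1^\sigma,\ldots,x_p^\sigma$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $A_l=\nabla^2f^*(x_l^*)$. Choose $s>0$ such that the balls
$\Ball(x_l^*,2s)$ are disjoint, lie in $N$, and satisfy
$\|I-A_l^{-1}\nabla^2f^*(x)\|\le\frac14$ for $x\in\Ball(x_l^*,2s)$. By
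\eqref{eq:weights}, both the supremum norm and the Lipschitz constant of
$z_\sigma-\nabla f^*$ on $N$ are at most $C\sigma^2$. For small $\sigma$, the map
$x\mapsto x-A_l^{-1}z_\sigma(x)$ therefore has Lipschitz constant at most
$\frac12$ on $\Ball(x_l^*,2s)$ and moves the center by at most $C\sigma^2$. By
the contraction principle, $z_\sigma$ has a unique zero $x_l^\sigma$ in this
ball, and $\|x_l^\sigma-x_l^*\|\le C\sigma^2$. The equation
$z_\sigma(x_l^\sigma)=0$ says that $x_l^\sigma$ is substationary with multiplier
$a^l=a^\sigma(x_l^\sigma)$. Now (a) follows from \eqref{eq:weights}.

(b) We construct a Lyapunov function. The contraction property gives
\begin{align}
\|z_\sigma(x)\|\ge c\,\|x-x_l^\sigma\|\qquad\text{on $\Ball(x_l^*,2s)$.}
\label{eq:lower}
\end{align}
On the part of $N$ outside the open balls of radius $s$ around the $x_l^*$, the
norm of $\nabla f^*$ is bounded away from zero, and hence so is the norm of
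$z_\sigma$. Writing $d(x)=\min_l\|x-x_l^\sigma\|$, we conclude that
$\|z_\sigma\|\ge c\,d$ on $N$.

Choose smooth functions $\chi_l$, independent of $\sigma$, which equal one on
$\Ball(x_l^*,s)$ and are supported in the interior of $\Ball(x_l^*,2s)$. Put
\[
W=f^*+\sum_{l=1}^p\chi_l\,f_{a^l-\alpha^*} .
\]
We claim that
\begin{align}
\|\nabla W-z_\sigma\|\le C\sigma^2\|z_\sigma\|\qquad\text{on $N$.}
\label{eq:relative}
\end{align}
On $\Ball(x_l^*,s)$ the difference equals $g_{a^l-a^\sigma(x)}(x)$, and the claim
follows from \eqref{eq:weights} and \eqref{eq:lower}. On the rest of $N$ the
difference is at most $C\sigma^2$, while $\|z_\sigma\|\ge c$.

The geometric mean of the two bounds in \eqref{eq:key} gives
$\sigma\|z_\sigma\|\|V\|\le-C\,z_\sigma\cdot V$. Together with
\eqref{eq:relative}, this yields for small $\sigma$
\[
\nabla W\cdot V\le(1-C\sigma)\,z_\sigma\cdot V\le-c\,\sigma^2d^2
\qquad\text{on $N$.}
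\]
On $Q\setminus N$ we have $\nabla W=\nabla f^*$. By Lemma~\ref{lem:invariant},
the bound $\nabla W\cdot V\le-c\,\sigma^2d^2$ therefore holds on all of $Q$.

The iterates stay in $Q$, where $v$ is bounded. Taylor's formula gives
\[
\E W(x_{j+1})\le\E W(x_j)-c\,\sigma^2h_j\,\E d(x_j)^2+Ch_j^2 .
\]
Summing over $j$ shows that $d_j=d(x_j)$ satisfies $\sum_jh_jd_j^2<\infty$ almost
surely. Since $|d_{j+1}-d_j|\le Ch_j$, we have
$|d_{j+1}^3-d_j^3|\le C(h_jd_j^2+h_j^3)$, which is summable. Thus $d_j$
converges, and its limit is zero because $\sum_jh_j=\infty$. The points
$x_l^\sigma$ are finite in number and $\|x_{j+1}-x_j\|\to0$, so the sequence
converges to one of them.
\end{proof}

\begin{corollary}\label{cor:convex}
Let Assumptions~\ref{as:rank} and~\ref{as:errors} hold, and let
$0\le\delta_i<\epsilon_i$ for all $i$. Suppose that all objectives are convex and
at least one is strongly convex. For small $\sigma$, all runs as in
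Theorem~\ref{th:collapse}(b) converge almost surely to the same Pareto optimal
point $x^\sigma$, and $\|x^\sigma-\operatorname{argmin}f^*\|\le C\sigma^2$. For
the stochastic multi-gradient method in particular,
\[
x^\sigma=\operatorname*{argmin}_{x\in\R^n}\sum_{i=1}^k\frac{f_i(x)}{\E\|e_i\|^2}
+O(\sigma^2).
\]
\end{corollary}

\begin{proof}
Every weighted sum with positive weights is strongly convex. Hence $p=1$, and
$x^\sigma$ is the minimizer of $f_{\alpha(x^\sigma)}$. A minimizer of a weighted
sum with positive weights is Pareto optimal. The last formula follows from
\eqref{eq:inverse}.
\end{proof}

\begin{remark}
If the errors are identically distributed and all $\delta_i$ are equal, then
$\Phi$ is invariant under permutations and $\alpha^*=(1/k,\ldots,1/k)$. To
leading order, the method then minimizes the plain sum of the objectives.

The restriction $k\le n$ cannot be dropped. For $k>n$, the origin may lie in the
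interior of the convex hull of the gradients. At such a point, $v=0$ for all
admissible errors once $\sigma$ is small.
\end{remark}

\subsection{Speed of the Collapse}

We now allow a deterministic error level $\sigma_j$ that varies from step to
step, and we put
\[
\tau_j=\sum_{i<j}h_i\sigma_i^2 .
\]
The next theorem shows that $\tau_j$ measures the progress of the collapse. It
also shows that the inverse-variance weights do not rely on rotational
invariance. We consider two cases.
\begin{itemize}
\item[(i)] Assumption~\ref{as:errors} holds, and $\alpha^*$ is as in
Lemma~\ref{lem:weights}.
\item[(ii)] We have $\delta=0$. Conditionally on the past, the error in each step
is admissible and satisfies
\[
\E e_i=0,\qquad \E e_ie_l^\top=0\quad(i\ne l),\qquad
\E e_ie_i^\top=s_i^2\,\Sigma .
\]
Here the numbers $s_i>0$ are fixed, while the matrix $\Sigma\succeq I$ may depend
on the past. The weights $\alpha^*$ are defined by \eqref{eq:inverse}.
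\end{itemize}
Lemmas~\ref{lem:step}, \ref{lem:distance} and~\ref{lem:invariant} hold for every
admissible error, so they are available in both cases.

\begin{theorem}\label{th:speed}
In case (i) or (ii), suppose that $f^*$ is strongly convex with minimizer $x^*$.
There are $\sigma_0,h_0,c,C>0$ such that the following statements hold for
$x_0\in X$, $\sigma_j\le\sigma_0$ and $h_j\le h_0$.
\begin{itemize}
\item[(a)] For all $0\le j_0\le j$,
\[
\E\|x_j-x^*\|^2\le C\exp\big(-c(\tau_j-\tau_{j_0})\big)
+C\sup_{i\ge j_0}(h_i+\sigma_i).
\]
\item[(b)] For every realization and every $i$, we have
$f_i(x_j)\le f_i(x_0)+\frac12\eta_i^2\tau_j$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (b) follows from \eqref{eq:step}, because
$-\frac12\|v\|^2-\sigma\eta_i\|v\|\le\frac12\sigma^2\eta_i^2$.

For (a), we consider one step and take expectations conditionally on the past. We
first show that
\begin{align}
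\nabla f^*\cdot V\le-c\,\sigma^2\|\nabla f^*\|^2+C\sigma^3\qquad\text{on $Q$.}
\label{eq:drift}
\end{align}
By Lemma~\ref{lem:invariant}, it suffices to consider $x\in N$. In case (i),
\eqref{eq:weights} and \eqref{eq:key} give
\[
\nabla f^*\cdot V\le z_\sigma\cdot V+C\sigma^2\|V\|
\le\tfrac12z_\sigma\cdot V+C\sigma^4
\le-c\,\sigma^2\|\nabla f^*\|^2+C\sigma^4 .
\]

In case (ii), let $\Lambda(a,m)=g_a(x)+\sigma m$ as before, and let $P_x$ be the
orthogonal projection onto $T_x$. In Lemma~\ref{lem:distance} we have $b=0$,
$t=0$ and $\Pi=P_x+O(\sigma)$. On a ball of small fixed radius $r$ around
$y^*=(\alpha^*,0)$ in $\Aff\times T_x$, it follows that
\[
\sigma^{-2}\Psi_x(\Lambda(a,m))=\tfrac12\|m\|^2
+\tfrac12\operatorname{tr}(P_x\Sigma)\sum_is_i^2a_i^2+O(\sigma).
\]
Here $\operatorname{tr}(P_x\Sigma)\ge1$, and
$\sum_is_i^2a_i^2=\sum_is_i^2(\alpha_i^*)^2+\sum_is_i^2(a_i-\alpha_i^*)^2$ for
$a\in\Aff$. Consider the convex function
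\[
\phi(y)=\sigma^{-2}\big(\Psi_x(\Lambda(y))-\Psi_x(\Lambda(y^*))\big).
\]
It vanishes at $y^*$ and is at least $c\|y-y^*\|^2-C\sigma$ on the ball. For
small $\sigma$ it is thus at least $cr^2/2$ on the boundary of the ball and, by
convexity, outside it. For $y=\Lambda^{-1}(0)$ we have
$\|\nabla f^*(x)\|=\|\Lambda(y^*)\|\le C\|y-y^*\|$, and $\nabla f^*$ is bounded
on $N$. Hence $\phi(y)\ge c\|\nabla f^*(x)\|^2-C\sigma$. Now \eqref{eq:drift}
follows from
\[
\nabla f^*(x)\cdot V(x)\le\Psi_x(\nabla f^*(x))-\Psi_x(0)=-\sigma^2\phi(y).
\]

By \eqref{eq:slope}, $\|v\|^2\le-2\nabla f^*\cdot v+C\sigma^2$. If $L$ bounds the
Hessian of $f^*$ within distance one of $Q$, then for small $h$
\[
f^*(x+hv)\le f^*(x)+h(1-Lh)\,\nabla f^*(x)\cdot v+Ch^2\sigma^2 .
\]
We take $Lh_0\le\frac12$ and insert \eqref{eq:drift}. Strong convexity gives
$\|\nabla f^*\|^2\ge c(f^*-f^*(x^*))$, so $u_j=\E f^*(x_j)-f^*(x^*)$ satisfies
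\[
u_{j+1}\le(1-ch_j\sigma_j^2)\,u_j+Ch_j\sigma_j^2(h_j+\sigma_j).
\]
We iterate this inequality from $j_0$, where $u_{j_0}\le C$. Since
$\E\|x_j-x^*\|^2\le Cu_j$, this proves (a).
\end{proof}

If $x_0\ne x^*$ is Pareto optimal, then $f_i(x^*)>f_i(x_0)$ for some $i$. By (b),
the iterates cannot come close to $x^*$ while $\tau_j$ is small. For constant $h$
and $\sigma$, the number of steps needed to forget the starting point is
therefore of exact order $1/(h\sigma^2)$. Moreover, vanishing errors alone do not
prevent the collapse. If $h_j\to0$ and $\sigma_j\to0$ but
$\sum_jh_j\sigma_j^2=\infty$, then (a) gives $x_j\to x^*$ in mean square.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Results}
\label{sec:Results}

We evaluate the theorems for two examples. The first is the planar test problem
of \cite{PD16},
\[
f_1(s,t)=(s-1)^2+(t-1)^4,\qquad f_2(s,t)=(s+1)^2+(t+1)^2 .
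\]
Both objectives are strictly convex and $f_2$ is strongly convex. The gradients
have no common zero and $\PSsub=\PS\subset[-1,1]^2$, so Assumption~\ref{as:rank}
holds. The Pareto point with multiplier $\alpha$ is given by
\[
s=\alpha_1-\alpha_2,\qquad 2\alpha_1(t-1)^3+\alpha_2(t+1)=0 .
\]
Table~\ref{tab:limits} lists the Pareto points that occur as limits for uniformly
distributed errors and small $\sigma$. The first three rows follow from
Theorem~\ref{th:valid} and Corollary~\ref{cor:halfspace}, and the others from
Corollary~\ref{cor:convex}.

\begin{table}[htb]
\centering
\begin{tabular}{lll}
\hline
true bounds $\epsilon$ & assumed bounds $\delta$ & surviving Pareto points\\
\hline
$(1,1)$ & $(1,1)$       & all\\
$(1,1)$ & $(1.1,0.7)$   & those with $s\ge1/2$\\
$(1,1)$ & $(1,0.99)$    & only $(1,1)$\\
$(1,1)$ & $(0.99,0.99)$ & only $(0,\,0.1648\ldots)$\\
$(1,1)$ & $(0,0)$       & only $(0,\,0.1648\ldots)$\\
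$(1,2)$ & $(0,0)$       & one point, $(0.6,\,0.4359\ldots)+O(\sigma^2)$\\
\hline
\end{tabular}
\caption{Limits of \eqref{eq:iteration} for the planar test problem.}
\label{tab:limits}
\end{table}

There is no correction term in the fourth and fifth rows. In these cases the
point reflection through $\frac12(g_1+g_2)$ preserves the distribution of
$K(x,e)$. The unique minimizer of $\Psi_x$ is therefore this midpoint, and
$a^\sigma\equiv(\frac12,\frac12)$. The first and fourth rows show that
underestimating both bounds by one percent reduces the whole Pareto set to a
point. This is a statement about the limit. By Theorem~\ref{th:speed}(b), the
time needed grows at least like $\|\eta\|_\infty^{-2}$ as $\delta$ approaches
$\epsilon$.

The second example shows the mechanism. Let $f_i(x)=\frac12\|x-p_i\|^2$ with
affinely independent points $p_1,\ldots,p_k$, and let $\delta=0$. The Pareto set
is the simplex with vertices $p_i$, and \eqref{eq:iteration} becomes
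\[
x_{j+1}=(1-h_j)\,x_j+h_j\,\pi_{K_j}(x_j),\qquad
K_j=\operatorname{conv}\{p_1-\sigma e_1^j,\ldots,p_k-\sigma e_k^j\}.
\]
Each step moves towards a randomly tilted copy of the Pareto set. At the point
$p_a$, the displacement of this copy normal to the simplex has a variance
proportional to $\sum_is_i^2a_i^2$. By Corollary~\ref{cor:convex}, the iterates
settle, up to $O(\sigma^2)$, where this variance is smallest.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}
\label{sec:Conclusion}

We have determined which compromises safeguarded steepest descent can return
under rotationally invariant random gradient errors. Besides guaranteeing
descent, valid error bounds keep the whole Pareto set available. If only some of
the bounds are valid, a half-space of multipliers remains. If none is valid, the
errors select the weights, and for strongly convex problems the starting point
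has no influence on the limit.

The collapse theorem requires a small error level, the rank condition, and errors
that are drawn anew in each step. It does not apply to the fixed error of a
surrogate model, and a line search with reliable function values would exclude
the increase of individual objectives on which the drift depends. For covariance
matrices that are not proportional to each other, the minimizer of the analogue
of $\Phi$ varies with $x$ in general. The long-time behavior in that case is not
covered by our results.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
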